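# Minimax rates of nonparametric regression for mixtures with weakly varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** The regression function of one component of a mixture with known varying concentrations is estimated at a point. The regression functions have Hölder smoothness $s\in[1,2]$, and the regressor densities and mean concentrations are bounded away from zero and infinity. The errors are independent of the regressor within each component and have unknown, possibly different distributions with sufficiently many bounded moments. Let $N$ be the sample size $n$ times the smallest eigenvalue of the Gram matrix of concentrations. The modified local linear estimator converges at the rate $N^{-s/(2s+1)}$. For two components this rate is minimax if the regressor densities may differ. If they coincide, it remains the best rate of linear smoothers, but the minimax rate is shown to be
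$$N^{-1/2}+\min\big\{N^{-s/(2s+1)},\,(n\tau^2)^{-s/(6s+1)}\big\},$$
where $\tau$ is the difference of the mean concentrations. So a nonparametric regression can be estimable at the parametric rate in $N$. For any number of components, with a common regressor density and concentrations varying comparably in all directions, this effect is governed by equalities between subset sums of the mean concentrations.

**Keywords** Nonparametric regression, mixture with varying concentrations, minimax lower bound, local linear estimator

## 1 Introduction

In a mixture with varying concentrations (MVC) the component of a subject is not observed, but its probabilities are known and change from subject to subject. The components can then be separated by the minimax weights of [13]. These weights were applied to the Nadaraya–Watson estimator in [6]. Horbunov and Maiboroda [10] prove consistency of the corresponding modified local linear estimator (mLLE) when the determinant of the Gram matrix $\mathbf\Gamma_n$ of concentrations is bounded away from zero. For asymptotic normality see [11]. For homogeneous samples, local linear estimation is known to have the optimal rate [7].

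We ask how far these results can be improved when $\mathbf\Gamma_n$ is allowed to degenerate. Minimax rates of testing in ill-conditioned MVC are governed by the smallest eigenvalue [2]. So one expects the sample to be worth $N=n\lambda_{\min}(\mathbf\Gamma_n)$ observations from the component of interest, and the mLLE to be optimal. Under mild conditions on the concentrations this is true if the regressor distributions of the components are unrelated. It can fail if they coincide, as they do in the simulations of [10]. Then, unless the mean concentrations satisfy certain linear equations, all $n$ observations determine the shape of the regression curve. Variation of the concentrations is needed only to find its level.

The closest work concerns mixtures with constant concentrations. Kitamura and Laage [12] use independence of errors and regressor to identify and estimate non-parallel regression functions. Aragam and Yang [1] obtain uniform consistency for Gaussian convolution errors, assuming distinct weights and a point where the curves are well separated. Here the curves may cross, coincide or be parallel, and the error distributions are restricted only by moment conditions. With constant concentrations this model is not identifiable. The exponent $s/(6s+1)$ is a relative of the rate $n^{-1/6}$ for two-component location mixtures with a known kernel [9, 16], and our lower bounds use the moment matching technique of those papers. The idea of learning a mixture from unlabelled data and spending labels only on the remaining ambiguity goes back to [4]. Minimax rates for component densities under unknown varying weights are found in [8].

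Section 2 introduces the model and Section 3 the estimators. Section 4 gives the rate of the mLLE and two senses in which it is optimal. The main result, the minimax rate for two components with a common regressor density, is proved in Section 5. Any number of components is treated in Section 6, and Section 7 lists what remains open.

## 2 Regression mixture

We observe independent pairs $(X_j,Y_j)$, $1\le j\le n$. Subject $j$ belongs to an unobserved component $\kappa_j\in\{1,\dots,M\}$, $M\ge2$, and the concentrations $p_j^k=\mathbf P(\kappa_j=k)$ are known. They may depend on $n$. As in [10],
$$Y_j=g^{(\kappa_j)}(X_j)+\varepsilon_j .$$
Given $\kappa_j=k$, the regressor $X_j$ has density $f^{(k)}$, and $\varepsilon_j$ is independent of $X_j$ and distributed as a variable $\varepsilon^{(k)}$ with mean zero and variance $\sigma_k^2$.

Fix $s\in[1,2]$, $L\ge2$ and $q\ge2$. Let $\mathcal F$ be the class of models with regressor in $[0,1]$ and continuously differentiable $g^{(k)}$ such that, for all $k$,
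$$1/L\le f^{(k)}\le L,\qquad \mathbf E|\varepsilon^{(k)}|^q\le L^q,\tag{1}$$
$$|g^{(k)}|\le L,\qquad |g^{(k)\prime}|\le L,\qquad |g^{(k)\prime}(x)-g^{(k)\prime}(y)|\le L|x-y|^{s-1}.\tag{2}$$
Let $\mathcal F_0$ be the subclass in which all $f^{(k)}$ are equal to one unknown density $f$.

The target is $g^{(m)}(x_0)$ for given $m$ and $x_0\in[0,1]$. Fix $\alpha\in(0,1/4]$. For an estimator $T$ and a class $\mathcal G$ put
$$\mathrm{Err}(T,\mathcal G)=\inf\Big\{t:\ \sup_{\mathcal G}\mathbf P\big(|T-g^{(m)}(x_0)|>t\big)\le\alpha\Big\},\qquad R_n(\mathcal G)=\inf_T\mathrm{Err}(T,\mathcal G).$$

With $\mathbf p_j=(p_j^1,\dots,p_j^M)^T$, define the mean concentrations, the Gram matrix and the effective sample size by
$$\boldsymbol\pi=(\pi_1,\dots,\pi_M)^T=\frac1n\sum_j\mathbf p_j,\qquad \mathbf\Gamma_n=\frac1n\sum_j\mathbf p_j\mathbf p_j^T,\qquad N=n\lambda_{\min}(\mathbf\Gamma_n)\le n .$$
For $M=2$ the largest eigenvalue lies in $[1/2,1]$, so
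$$n\det\mathbf\Gamma_n=\sum_j(p_j^1-\pi_1)^2\in[N/2,N].\tag{3}$$

Unless stated otherwise, the positive constants $c,C$ and those implied by $O$, $O_P$ and $\asymp$ depend only on $M,s,L,q,\alpha$. In particular, they do not depend on $n$, $x_0$ or the concentrations. The uniform norm on $[0,1]$ is denoted by $\|\cdot\|$.

## 3 Estimators

### 3.1 The minimax weights and the mLLE

For $N>0$ the weights of [13] are $(a_j^1,\dots,a_j^M)=\mathbf p_j^T\mathbf\Gamma_n^{-1}$. They satisfy
$$\frac1n\sum_ja_j^kp_j^l=\mathbf 1\{k=l\},\qquad \frac1{n^2}\sum_j(a_j^k)^2=\frac{(\mathbf\Gamma_n^{-1})_{kk}}n\le\frac1N.\tag{4}$$
Thus $n^{-1}\sum_ja_j^k\varphi(X_j,Y_j)$ is unbiased for the mean of $\varphi$ in component $k$. Its variance is at most $1/N$ times the largest second moment of $\varphi$ over the components.

Let $K$ be the Epanechnikov kernel, $h$ a bandwidth, $t_j=(X_j-x_0)/h$ and $\mathbf u_j=(1,t_j)^T$. The mLLE is the first coordinate of
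$$\mathbf S^{-1}\frac1{nh}\sum_ja_j^mK(t_j)\mathbf u_jY_j,\qquad \mathbf S=\frac1{nh}\sum_ja_j^mK(t_j)\mathbf u_j\mathbf u_j^T .$$
We set it to zero if $\mathbf S$ is singular, clip it to $[-L,L]$, and denote the result by $\hat g^{LL}$.

An estimator is called a *linear smoother* if it depends on the responses only through one sum $\sum_jw_jY_j$, whose weights are functions of the regressors and concentrations. The mLLE with any nonrandom bandwidth is an example.

### 3.2 Conditional moments

In the rest of this section the model belongs to $\mathcal F_0$. The conditional moments of the response in the mixture with concentrations $\boldsymbol\pi$ are
$$\mu_i(x)=\sum_k\pi_k\mathbf E\big(g^{(k)}(x)+\varepsilon^{(k)}\big)^i .$$
To estimate them from a subsample, divide $[0,1]$ into $b_n=\lceil n^{4/13}\rceil$ equal cells. In each cell average the values $Y_j^i\mathbf 1\{|Y_j^i|\le b_n\}$, taking zero for an empty cell. Assign the averages to the midpoints, interpolate linearly and extend by constants to the endpoints. This defines a continuous function $\hat\mu_i$.

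**Lemma 1.** *Let $2i\le q$. Suppose the subsample has at least $n/3$ elements and mean concentrations $\boldsymbol\pi+O(1/n)$. Then $\|\hat\mu_i-\mu_i\|\le Cn^{-4/13}$ with probability at least $1-C\exp(-cn^{1/13})$.*

**Proof.** For a cell $I$ consider the subsample means of
$$b_n\mathbf 1\{X_j\in I\}Y_j^i\mathbf 1\{|Y_j^i|\le b_n\}\qquad\text{and}\qquad b_n\mathbf 1\{X_j\in I\}.$$
Since $\mathbf E(Y_j^{2i}\mid X_j)\le C$, their expectations are $b_n\int_I\mu_if+O(1/b_n)$ and $b_n\int_If\in[1/L,L]$. The summands are bounded by $b_n^2$ and have variances at most $Cb_n$. By Bernstein's inequality each mean deviates from its expectation by more than $1/b_n$ with probability at most $2\exp(-cn/b_n^3)$. Take the ratio of the two means, use that $\mu_i$ is bounded and Lipschitz, and sum the probabilities over the cells. □

### 3.3 An estimator for two components

Let $M=2$ and $\pi_1,\pi_2\ge1/L$. Suppose that $\pi_1\ne\pi_2$, and number the components so that $\tau=\pi_2-\pi_1>0$. With $d=g^{(1)}-g^{(2)}$ we have
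$$g^{(1)}=\mu_1+\pi_2d,\qquad g^{(2)}=\mu_1-\pi_1d.\tag{5}$$
Hence the second and third conditional central moments of the $\boldsymbol\pi$-mixture, divided by $\pi_1\pi_2$, are
$$A=d^2+\beta_1,\qquad B=\tau d^3+\beta_2d+\beta_3.\tag{6}$$
Here $\beta_1,\beta_2,\beta_3$ are unknown numbers bounded by a constant $C_0$, and $\beta_2=3(\sigma_1^2-\sigma_2^2)$.

Put
$$\delta=\max\{N^{-1/2},(n\tau^2)^{-s/(6s+1)}\},\qquad h=\delta^{1/s},\qquad\eta=\tau\delta^3,$$
and suppose $\delta\le1$. Since $1\le s\le2$,
$$h\ge\delta\ge n^{-2/13},\qquad \eta\ge(nh)^{-1/2}\ge n^{-1/2}.\tag{7}$$

*Splitting the sample.* Order the subjects by $p_j^1$ and assign them alternately to two halves. The sums of $p_j^1$ over the halves differ by at most 1, so Lemma 1 applies to each half. Compute $\hat\mu_1,\hat\mu_2$ from the first half and put
$$\hat v=\hat\mu_2-\hat\mu_1^2,\qquad \hat A=\hat v/(\pi_1\pi_2),\qquad \rho=(\hat A-\min\hat A)^{1/2}.$$
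For each integer $l\ge0$ with $2^l\delta\le\max\rho$, let $z_l$ be the point nearest to $x_0$ at which $\rho=2^l\delta$ (the left one in case of a tie). The window $I_l=[(1-h)z_l,(1-h)z_l+h]$ contains $z_l$ and lies in $[0,1]$.

Let $n_2$ be the size of the second half and $\nu$ the empirical distribution of its regressors. For $j$ in this half put
$$Z_j=Y_j-\hat\mu_1(X_j),\qquad U_j=\frac{Z_j^2}{\pi_1\pi_2},\qquad V_j=\frac{Z_j^3-3\hat v(X_j)Z_j}{\pi_1\pi_2}.$$

*Using the weights.* The minimax weights enter only through two numbers,
$$\bar d=\frac1n\sum_{j=1}^n(a_j^1-a_j^2)Y_j,\qquad\hat\beta_2=3(\hat\sigma_1^2-\hat\sigma_2^2),$$
where
$$\hat\sigma_k^2=\frac1n\sum_{j=1}^na_j^kY_j^2-\sum_I\frac{(G_I^k)^2}{\nu(I)},\qquad G_I^k=\frac1n\sum_{j=1}^na_j^kY_j\mathbf 1\{X_j\in I\}.$$
Here $I$ runs over a partition of $[0,1]$ into $\lceil N^{1/4}\rceil$ equal cells, and cells with $\nu(I)=0$ are omitted.

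*Candidates.* A candidate is a tuple $\theta=(d_\theta,\beta_{1,\theta},\beta_{2,\theta},\beta_{3,\theta})$, where $d_\theta$ satisfies (2) with $2L$ in place of $L$ and $|\beta_{i,\theta}|\le C_0$. It defines $A_\theta,B_\theta$ by (6). Let $l_\theta$ be the least integer $l\ge0$ with $\min|d_\theta|\le2^l\delta$. For an interval $J$ put
$$S(\theta,J)=\Big|\frac1{n_2}\sum_{X_j\in J}\big(U_j-A_\theta(X_j)\big)\Big|+\Big|\frac1{n_2}\sum_{X_j\in J}\big(V_j-B_\theta(X_j)\big)\Big|,$$
with sums over the second half. The candidate is *accepted* if
$$\|A_\theta-\hat A\|\le C_1\delta^2,\tag{8}$$
$$\Big|\int d_\theta\,\mathrm d\nu-\bar d\Big|\le C_1\delta,\qquad|\beta_{2,\theta}-\hat\beta_2|\le C_1\delta,\tag{9}$$
$$S(\theta,J)\le C_1(1+|l-l_\theta|)\,h\eta\quad\text{for all }l\text{ and all intervals }J\subset I_l.\tag{10}$$
The constant $C_1$ is chosen in Section 5.

Fix a finite $\eta$-net of the candidates in the uniform norm, and let $\hat\theta$ be its first accepted element (its first element if none is accepted). The estimator is obtained by substituting $\hat\mu_1(x_0)$ and $d_{\hat\theta}(x_0)$ into (5).

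### 3.4 An estimator for any number of components

Let $r=M(2M-1)$ and $q\ge2r$. Compute $\hat\mu_1,\dots,\hat\mu_r$ from the whole sample. By the Arzelà–Ascoli theorem there is a finite subset of $\mathcal F_0$ whose vectors $(\mu_1,\dots,\mu_r)$ form a uniform $n^{-4/13}$-net of all such vectors. In this subset choose a model whose moments $\tilde\mu_i$ minimize $\max_{i\le r}\|\tilde\mu_i-\hat\mu_i\|$. If $\tilde g^{(k)}$ are its regression functions, the estimator is
$$\hat g^{*}=\tilde g^{(m)}(x_0)-\frac1n\sum_j\tilde g^{(m)}(X_j)+\frac1n\sum_ja_j^mY_j.\tag{11}$$

## 4 Rate of convergence of the modified local linear estimator

**Theorem 1.** *Assume that:*

1. *$N\ge1$;*
2. *$\pi_k\ge1/L$ for all $k$;*
3. *$\sum_j|\mathbf p_j-\boldsymbol\pi|^2\le LN$.*

*Then:*

*(i) $\mathrm{Err}(\hat g^{LL},\mathcal F)\le CN^{-s/(2s+1)}$ for $h=N^{-1/(2s+1)}$;*

*(ii) $R_n(\mathcal F)\ge cN^{-s/(2s+1)}$;*

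*(iii) $\mathrm{Err}(T,\mathcal F_0)\ge cN^{-s/(2s+1)}$ for every linear smoother $T$.*

**Remarks.**

1. Statement (i) needs only Assumption 1. So, under (1)–(2), the condition $\det\mathbf\Gamma_n\ge c_0$ of [10] can be replaced by $N\to\infty$. The boundary points $x_0=0,1$ are included.

2. Assumption 3 says that the concentrations vary comparably in all directions of the simplex. By (3) it always holds for $M=2$.

**Proof.** (i) Because of the clipping we may assume that $N$ exceeds a large constant. The error before clipping is the first coordinate of $\mathbf S^{-1}\mathbf W$, where
$$\mathbf W=\frac1{nh}\sum_ja_j^mK(t_j)\mathbf u_j\big(Y_j-g^{(m)}(x_0)-g^{(m)\prime}(x_0)(X_j-x_0)\big).$$
By (4),
$$\mathbf E\mathbf S=\int K(t)(1,t)^T(1,t)f^{(m)}(x_0+ht)\,\mathrm dt.$$
For $h\le1/2$ the density here is at least $1/L$ for all $t\in[0,1]$ or for all $t\in[-1,0]$. Hence $\lambda_{\min}(\mathbf E\mathbf S)\ge c$. By (2) and (4), $|\mathbf E\mathbf W|\le Ch^s$, and the entries of $\mathbf S$ and $\mathbf W$ have variances at most $C/(Nh)=Ch^{2s}$. Chebyshev's inequality gives (i).

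For the lower bounds we use Le Cam's method [14, Chapter 2]. If two models have targets $\pm t$ and the total variation distance between the laws of $T$ is less than $1/2$, then $\mathrm{Err}\ge t$. The square of this distance is at most $\sum_jH_j^2$, where
$$H_j^2=\int(\sqrt{u_+}-\sqrt{u_-})^2\le\int\frac{(u_+-u_-)^2}{u_++u_-}$$
and $u_\pm$ are the densities of observation $j$. It suffices to construct models in which the bounds on the errors and regression functions hold with some constant $C$ in place of $L$. Multiplying all responses by a small constant then puts them in the class.

Let $\psi$ be a smooth function supported in $[-1/4,1/4]$ with $0\le\psi\le\psi(0)=1$. For $0<\delta\le1$ and $\omega\in[-1,1]^M$ put
$$h=\delta^{1/s},\qquad b(x)=\delta\psi\big((x-x_0)/h\big),\qquad g_\pm^{(k)}=\pm\omega_kb.\tag{12}$$
Let all errors have the standard normal density $\phi$. Let the $f^{(k)}$ be the same in both models and constant on the support of $b$.

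For a probability vector $w$ and a number $b\in[0,1]$, the densities $u_\pm(y)=\sum_kw_k\phi(y\mp\omega_kb)$ satisfy $u_++u_-\ge2e^{-1/2}\phi\ge\phi$. Expansion in Hermite polynomials gives
$$\int\frac{(u_+-u_-)^2}{\phi}=4\sum_{i\text{ odd}}\frac{b^{2i}}{i!}\Big(\sum_kw_k\omega_k^i\Big)^2 .$$
Apply this conditionally on $X_j=x$, with $w_k$ proportional to $p_j^kf^{(k)}(x)$. Integrating over $x$, summing over $j$ and using Assumption 3, we obtain
$$\sum_jH_j^2\le Ch\Big(N\delta^2+n\sum_{i\text{ odd}}\frac{\delta^{2i}}{i!}\chi_i^2\Big),\qquad \chi_i=\sum_k\pi_kf^{(k)}(x_0)\omega_k^i.\tag{13}$$

(ii) Fix $k\ne m$. Put $\omega_m=1$, $\omega_k=-1$ and set the other coordinates to zero. Let $f^{(m)}=\pi_k$ and $f^{(k)}=\pi_m$ within distance $1/4$ of $x_0$. On the rest of $[0,1]$ let these two densities be constant, with values that necessarily lie in $[1,2]$. Let the other densities be uniform. Then all $\chi_i$ with odd $i$ vanish, and (13) is less than $1/4$ for $\delta=cN^{-s/(2s+1)}$.

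(iii) Use (12) with uniform densities and $\omega_k=\mathbf 1\{k=m\}-\pi_m$. Then $\omega_m\ge1/L$ and $\mathbf E\omega_{\kappa_j}=p_j^m-\pi_m$. We may normalize the weights of $T$ so that $\sum_jw_j^2=1$. Given all $X_j$ and $\kappa_j$, the sum $\sum_jw_jY_j$ is normal with variance 1 and mean $\pm\Lambda$, where $\Lambda=\sum_jw_j\omega_{\kappa_j}b(X_j)$. So the total variation distance between the laws of $T$ is at most $\mathbf E|\Lambda|$. Condition on the regressors, split $\mathbf E\Lambda^2$ into squared mean and variance, and apply the Cauchy–Schwarz inequality to the mean:
$$\mathbf E\Lambda^2\le\sum_j(p_j^m-\pi_m)^2\,\mathbf Eb^2(X_j)+\delta^2\le LNh\delta^2+\delta^2 .$$
This is less than $1/4$ for $\delta=cN^{-s/(2s+1)}$. □

## 5 Minimax rate for two components

**Theorem 2.** *Let $M=2$ and $\tau=|\pi_1-\pi_2|$. Assume that:*

1. *$N\ge1$;*
2. *$\pi_1,\pi_2\ge1/L$;*
3. *$q\ge6$.*

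*Then, for $m=1,2$ and every $x_0\in[0,1]$,*
$$R_n(\mathcal F_0)\asymp N^{-1/2}+\min\big\{N^{-s/(2s+1)},\,(n\tau^2)^{-s/(6s+1)}\big\},$$
*where the last entry is infinite for $\tau=0$.*

**Remarks.**

1. No other condition is placed on the concentrations, and no logarithmic factor is lost.

2. Let $s=2$. Shrink the concentrations $j/n$ of [10] towards $1/3$ by taking $p_j^1=\frac13+\vartheta_n\big(\frac jn-\frac{n+1}{2n}\big)$ with $0<\vartheta_n\le1/2$. Then $N\asymp n\vartheta_n^2$, and Theorems 1 and 2 give the following rates.

| Range of $N$ | Best linear smoother | Minimax rate |
|---|---|---|
| $1\le N\le n^{4/13}$ | $N^{-2/5}$ | $N^{-1/2}$ |
| $n^{4/13}\le N\le n^{5/13}$ | $N^{-2/5}$ | $n^{-2/13}$ |
| $N\ge n^{5/13}$ | $N^{-2/5}$ | $N^{-2/5}$ |

3. In the middle range, more variation of the concentrations does not improve the rate. If $1/3$ is replaced by $1/2$, the minimax rate is $N^{-2/5}$ in all three ranges.

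4. The gain over the mLLE needs the common regressor density, by Theorem 1(ii). It also needs the independence of errors and regressor, as shown at the end of Step 1.

**Proof.** *Step 1. The lower bound.* Use (12) with uniform densities and $\omega=(\pi_2,-\pi_1)$. For odd $i$ we have $\chi_i=\pi_1\pi_2(\pi_2^{i-1}-\pi_1^{i-1})$, so $\chi_1=0$ and $|\chi_i|\le i\tau$. By (13),
$$\sum_jH_j^2\le C\big(N\delta^{(2s+1)/s}+n\tau^2\delta^{(6s+1)/s}\big).$$
Hence $R_n(\mathcal F_0)\ge c\min\{N^{-s/(2s+1)},(n\tau^2)^{-s/(6s+1)}\}$.

The next construction works for any $M$ under the assumptions of Theorem 1. Put $\omega_k=\mathbf 1\{k=m\}-\pi_m$. In component $k$ let $X$ be uniform and let $Y$ be independent of $X$ with density
$$\phi(y)(1\pm\omega_k\delta\operatorname{sign}y).\tag{14}$$
The regression functions are the constants $\pm\omega_k\delta\int|y|\phi(y)\,\mathrm dy$. The response $Y_j$ has density $\phi(y)(1\pm(p_j^m-\pi_m)\delta\operatorname{sign}y)$, so $\sum_jH_j^2\le2LN\delta^2$. Therefore
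$$R_n(\mathcal F_0)\ge cN^{-1/2}.\tag{15}$$
If the errors were only required to have conditional mean zero, we could replace $\delta$ in (14) by $b(x)$ from (12). This would give $\sum_jH_j^2\le 2LNh\delta^2$ and the lower bound $cN^{-s/(2s+1)}$.

From now on $\delta,h,\eta$ are as in Section 3.3. By Theorem 1(i) it suffices to consider $\tau>0$ and prove $R_n(\mathcal F_0)\le C\delta$. Since $R_n(\mathcal F_0)\le L$, we may assume that $\delta$ is less than a small constant. Then $N$ and $n$ are large. We show that a candidate close to the truth is accepted, and that any two accepted candidates are close at $x_0$.

*Step 2. A candidate close to the truth is accepted.* For independent pairs $(X_j,W_j)$,
$$\mathbf E\sup_J\Big|\sum_j\big(W_j\mathbf 1\{X_j\in J\}-\mathbf EW_j\mathbf 1\{X_j\in J\}\big)\Big|^2\le64\sum_j\mathbf EW_j^2,\tag{16}$$
where $J$ runs over intervals. Indeed, symmetrization by random signs [15, Lemma 2.3.6] costs a factor 4. Given the data, the symmetrized sum is a difference of two partial sums taken in the order of the $X_j$, and Doob's inequality applies.

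By (16), $\sup_J|\nu(J)-\int_Jf|=O_P(n^{-1/2})$. So, with probability close to 1,
$$\nu(J)\ge|J|/(2L)\quad\text{for all intervals }J\subset[0,1]\text{ with }|J|\ge n^{-1/3}.\tag{17}$$

Let $\theta^*$ be a nonrandom element of the net within $\eta$ of the true $(d,\beta_1,\beta_2,\beta_3)$. Then $\|A_{\theta^*}-A\|+\|B_{\theta^*}-B\|\le C\eta$. By Lemma 1 and (7), $\theta^*$ satisfies (8) with probability close to 1 if $C_1$ is large.

Next consider (9). Both $\bar d$ and $\int d_{\theta^*}\mathrm d\nu$ equal $\int df+O_P(\delta)$. To treat $\hat\sigma_k^2$, put $g_I=\int_Ig^{(k)}f/\int_If$ and write, on the event (17),
$$\sum_I\frac{(G_I^k)^2}{\nu(I)}=\sum_I\big(2g_IG_I^k-g_I^2\nu(I)\big)+\sum_I\frac{(G_I^k-g_I\nu(I))^2}{\nu(I)}.$$
The first sum on the right has variance $O(1/N)$. Since $g^{(k)}$ is Lipschitz, its mean is
$$\sum_Ig_I^2\int_If=\int(g^{(k)})^2f-\sum_I\int_I(g^{(k)}-g_I)^2f=\int(g^{(k)})^2f+O(N^{-1/2}).$$
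Each $G_I^k-g_I\nu(I)$ has mean zero and variance at most $C|I|/N$. So the second sum is $O_P(N^{-3/4})$ by (17). Finally, $n^{-1}\sum_ja_j^kY_j^2=\sigma_k^2+\int(g^{(k)})^2f+O_P(N^{-1/2})$. Thus $\hat\beta_2-\beta_{2,\theta^*}=O_P(\delta)$.

For (10), condition on the first half of the sample and suppose that the bounds of Lemma 1 hold for $i=1,2$. The windows $I_l$ are then fixed. Put $u=\mu_1-\hat\mu_1$ and $v=\mu_2-\mu_1^2$. Under concentrations $\boldsymbol\pi$, the conditional means of $U_j$ and $V_j$ given the regressor are
$$A+\frac{u^2}{\pi_1\pi_2},\qquad B+\frac{3(v-\hat v)u+u^3}{\pi_1\pi_2}.$$
Both remainders are $O(n^{-8/13})=O(\eta)$. The mean concentrations of the second half are $\boldsymbol\pi+O(1/n)$. So for $J\subset I_l$ the two normalized sums in $S(\theta^*,J)$ have expectations $O(h\eta)$. Since $q\ge6$, (16) and (7) give
$$\mathbf E\sup_{J\subset I_l}S(\theta^*,J)^2\le C(h^2\eta^2+h/n)\le Ch^2\eta^2 .$$
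Hence (10) fails with conditional probability at most $CC_1^{-2}\sum_l(1+|l-l_{\theta^*}|)^{-2}\le CC_1^{-2}$.

Fix $C_1$ so large that, with probability at least $1-\alpha$, the candidate $\theta^*$ is accepted, (17) holds and $\|\hat\mu_1-\mu_1\|\le C\delta$. The rest of the proof is deterministic and takes place on this event.

*Step 3. A quartic equation.* From here on $(d,\beta_1,\beta_2,\beta_3)$ and $(\tilde d,\tilde\beta_1,\tilde\beta_2,\tilde\beta_3)$ denote any two accepted candidates $\theta,\tilde\theta$. Put
$$e=\tilde d-d,\quad w=\tilde d+d,\quad\Delta_A=A_{\tilde\theta}-A_\theta,\quad\Delta_B=B_{\tilde\theta}-B_\theta,\quad k=l_\theta,\quad\tilde k=l_{\tilde\theta}.$$
We must show that $|e(x_0)|\le C\delta$. With $\zeta=\beta_1-\tilde\beta_1$ and $\xi=(\tilde\beta_2-\beta_2)/2$, formula (6) gives
$$\Delta_A=ew-\zeta,\qquad\Delta_B=\frac\tau4e(e^2+3w^2)+\frac{\tilde\beta_2+\beta_2}2e+\xi w+\tilde\beta_3-\beta_3 .$$
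Multiply the second equation by $4e/\tau$ and substitute $ew=\zeta+\Delta_A$. This yields
$$Q(e)=\frac4\tau\Big[e\Delta_B-\Big(\xi+\frac32\tau\zeta\Big)\Delta_A\Big]-3\Delta_A^2,\tag{18}$$
where the polynomial
$$Q(y)=y^4+\frac2\tau(\tilde\beta_2+\beta_2)y^2+\frac4\tau(\tilde\beta_3-\beta_3)y+\frac4\tau\xi\zeta+3\zeta^2$$
does not depend on $x$. Let $D(y)$ be the distance from $y$ to the nearest complex root of $Q$. The roots sum to zero, so one of them is at distance at least $|y|$ from $y$. Hence
$$|Q(y)|\ge D(y)^3\max\{D(y),|y|\}.\tag{19}$$

By (9) and continuity there is a point $x_1$ with $|e(x_1)|\le C\delta$. Using (8), (9) and $\zeta=(ew-\Delta_A)(x_1)$, we get
$$\|\Delta_A\|\le C\delta^2,\qquad|\xi|+|\zeta|\le C\delta.\tag{20}$$
With $\lambda_l=2+|l-k|+|l-\tilde k|$, condition (10) gives
$$\Big|\int_J\Delta_A\,\mathrm d\nu\Big|+\Big|\int_J\Delta_B\,\mathrm d\nu\Big|\le C_1\lambda_lh\eta\quad\text{for all intervals }J\subset I_l.\tag{21}$$

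*Step 4. Each $e(z_l)$ is close to a root.* Fix $l$ and put $E=\delta+\max_{I_l}e-\min_{I_l}e$. At some point of $I_l$ we have $|e'|\le E/h$, and $e'$ varies on $I_l$ by at most $4Lh^{s-1}=4L\delta/h$. So $|e'|\le(4L+1)E/h$ on $I_l$. Divide $I_l$ into $\lceil32(4L+1)\rceil$ equal closed intervals $J$. On each of them $\int_J|e'|\le E/32$, and $\nu(J)\ge ch$ by (7) and (17).

Integration by parts, starting from a point of $J$ where $|e|$ is smallest, and (21) give
$$\Big|\int_Je\Delta_B\,\mathrm d\nu\Big|\le\Big(\min_J|e|+E\Big)C_1\lambda_lh\eta .$$
Average (18) over $J$ with respect to $\nu$, and use (20), (21) and $\eta=\tau\delta^3$. As $Q(e)$ is continuous, we find $y\in e(J)$ with
$$|Q(y)|\le C\lambda_l\delta^3(|y|+E).$$
If $D(y)\ge E/32$, then $\max\{D(y),|y|\}\ge(|y|+E)/33$, and (19) gives $D(y)^3\le C\lambda_l\delta^3$. In either case $D(y)\le C\lambda_l\delta+E/32$. Therefore
$$D(e(x))\le C\lambda_l\delta+E/16\quad\text{for all }x\in I_l .$$
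The interval $e(I_l)$ has length $E-\delta$ and is covered by four discs of this radius. So $E-\delta\le8C\lambda_l\delta+E/2$. It follows that $E\le C\lambda_l\delta$ and $D(e(z_l))\le C\lambda_l\delta$.

Since $Q$ has at most four roots, we obtain the following property.

**(P)** *Among any five of the points $z_l$ there are two, $z_l$ and $z_{l'}$, with $|e(z_l)-e(z_{l'})|\le C(\lambda_l+\lambda_{l'})\delta$.*

*Step 5. The absolute values of $d$ and $\tilde d$ are close.* Put $d_*=\min|d|$ and $\tilde d_*=\min|\tilde d|$. By symmetry assume $t=\tilde d_*-d_*\ge0$, so that $\tilde k\ge k$. By (8), $\|d^2-d_*^2-\rho^2\|\le2C_1\delta^2$, and likewise for $\tilde d$. Hence
$$|d|=(\rho^2+d_*^2)^{1/2}+O(\delta),\qquad|\tilde d|=(\rho^2+\tilde d_*^2)^{1/2}+O(\delta).\tag{22}$$
Define $\Phi_\pm(u)=(u^2+\tilde d_*^2)^{1/2}\pm(u^2+d_*^2)^{1/2}$. Then
$$|e(x)|=\Phi_\pm(\rho(x))+O(\delta),\tag{23}$$
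with the sign $+$ if $d(x)\tilde d(x)<0$ and the sign $-$ otherwise. Note that $0\le\Phi_-\le t$ and $\Phi_+\Phi_-=\tilde d_*^2-d_*^2\ge t\tilde d_*$.

We claim that $t\le C\delta$. We may suppose $t>\delta$, in which case $2^{\tilde k-1}\delta<\tilde d_*\le2^{\tilde k}\delta$.

If $\max\rho<2^{\tilde k+8}\delta$, then $\Phi_+(\rho)\le C\tilde d_*$. So $\Phi_+(\rho)\ge\Phi_-(\rho)\ge ct$ everywhere, and (23) at $x_1$ proves the claim.

Otherwise the nine points $z_l$, $\tilde k\le l\le\tilde k+8$, exist, and five of them have the same sign in (23). Their levels $2^l\delta$ lie in $[\tilde d_*,512\tilde d_*]$ and are at least $\tilde d_*$ apart. On this interval
$$\Phi_+'\ge1\ge t/\tilde d_*,\qquad|\Phi_-'|=(\tilde d_*^2-d_*^2)\Phi_+'/\Phi_+^2\ge ct/\tilde d_* .$$
So the five values $|e(z_l)|$ differ pairwise by at least $ct-C\delta$. Since $\lambda_l\le18+\tilde k-k$, property (P) gives
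$$t\le C(1+\tilde k-k)\delta .$$
If $\tilde k-k\ge2$, we also have $t>(2^{\tilde k-1}-2^k)\delta\ge2^{\tilde k-k-2}\delta$. The two inequalities force $\tilde k-k\le C$, and the claim follows.

*Step 6. The signs at $x_0$.* By Step 5 and (23), there is a constant $C_2$ such that $|e|\le C_2\delta$ at $x_1$ and wherever $d\tilde d\ge0$. Suppose $|e(x_0)|>2C_2\delta$, so that $d(x_0)\tilde d(x_0)<0$. At some point between $x_0$ and $x_1$ we have $|e|=2C_2\delta$. There $d\tilde d<0$, hence $d_*+\tilde d_*\le2C_2\delta$. Consequently $k,\tilde k\le C$, and by (22) both $|d|$ and $|\tilde d|$ are uniformly within $C_3\delta$ of $\rho$ for some constant $C_3$.

Let $l_0\ge4$ be any integer with $2^{l_0-4}>C_3$ and $2^{l_0}\delta\le\rho(x_0)$. Take $l_0-4\le l\le l_0$. Since $z_l$ is the nearest point of its level, $\rho\ge2^l\delta>C_3\delta$ between $x_0$ and $z_l$. Neither $d$ nor $\tilde d$ vanishes there, so their signs are still opposite at $z_l$, and
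$$|e(z_l)|=2^{l+1}\delta+O(\delta).$$
Property (P) for these five points gives $2^{l_0}\le C(1+l_0)$, that is, $l_0\le C$. Therefore $\rho(x_0)\le C\delta$, and $|e(x_0)|\le2\rho(x_0)+2C_3\delta\le C\delta$.

Applying this to $\theta^*$ and $\hat\theta$ and using (5), we see that the estimator of Section 3.3 has error at most $C\delta$ with probability at least $1-\alpha$. □

## 6 Mixtures with any number of components

Define
$$\tau_m=\min\Big\{\Big|\sum_k\omega_k\pi_k\Big|:\ \omega\in\{-1,0,1\}^M,\ \omega_m=1\Big\}.$$
Thus $\tau_m=0$ exactly when two disjoint groups of components, one of which contains $m$, have the same total mean concentration.

**Theorem 3.** *Assume that:*

1. *the three assumptions of Theorem 1 hold;*
2. *$q\ge2M(2M-1)$.*

*Then:*

*(i) if $n\tau_m^2\le N$, in particular if $\tau_m=0$, then $R_n(\mathcal F_0)\asymp N^{-s/(2s+1)}$;*

*(ii) if $\tau_m\ge\tau_0>0$, then*
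$$cN^{-1/2}\le R_n(\mathcal F_0)\le C\big(N^{-1/2}+n^{-\gamma}\big),$$
*where $\gamma>0$ depends only on $M,L,\tau_0$, and $C$ may also depend on $\tau_0$.*

**Remarks.**

1. For fixed $\boldsymbol\pi$ this is a dichotomy. If $\tau_m=0$, the mLLE has the optimal rate for all $N\ge1$. If $\tau_m>0$, the optimal rate is $N^{-1/2}$ for $1\le N\le n^{2\gamma}$, and no linear smoother attains it.

2. Distinct mean concentrations are not sufficient for the parametric rate. For $\boldsymbol\pi=(1/6,1/3,1/2)^T$ all $\tau_m$ vanish, while for $\boldsymbol\pi=(1/7,2/7,4/7)^T$ all equal $1/7$.

3. The proof does not give an explicit value of $\gamma$.

**Proof.** (i) Use (12) with uniform densities and the vector $\omega$ that attains $\tau_m$. Then $|\chi_i|=\tau_m$ for odd $i$, so (13) is at most $CNh\delta^2$. This gives the lower bound. The upper bound is Theorem 1(i).

(ii) The lower bound is (15). For the upper bound we use these standard facts of semialgebraic geometry [3, 5].

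- A set defined from semialgebraic sets by a first-order formula is semialgebraic. An infinite semialgebraic subset of $\mathbb R$ contains an interval.
- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic function of one variable is analytic outside a finite set. If it tends to zero as $z\downarrow0$, it is $O(z^{\gamma_0})$ for some $\gamma_0>0$.

Recall that $r=M(2M-1)$. Let $\mathcal P$ be the set of tuples $P=(P_1,\dots,P_{2M})$ of real polynomials of degree at most $r$, with coefficients in $[-L^r,L^r]$, such that $P_k(0)=-P_{M+k}(0)=\pi_k$ for some probability vector $\boldsymbol\pi$ with $\tau_m\ge\tau_0$. This set is compact and semialgebraic. For $u\in[-L,L]^{2M}$ let $\Psi(P,u)$ be the largest absolute value of the coefficients of $t^0,\dots,t^r$ in $\sum_{k=1}^{2M}P_k(t)e^{tu_k}$. Put
$$\mathcal S(P,z)=\{u_m-u_{M+m}:\ \Psi(P,u)\le z\}.$$

*Step 1. The set $\mathcal S(P,0)$ is finite.* Otherwise there is an analytic map $y\mapsto u(y)$ on an interval with $\Psi(P,u(y))=0$ and $u_m(y)-u_{M+m}(y)=y$. Call two indices equivalent if the difference of the corresponding coordinates of $u(y)$ is constant. Let there be $\ell\le2M$ classes, the first of which contains $m$. Choose one coordinate $v_i(y)$ from each class. Collecting terms, we obtain the identity of power series in $t$
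$$\sum_{i=1}^{\ell}D_i(t)e^{tv_i(y)}\equiv0\pmod{t^{r+1}},\tag{24}$$
where the $D_i$ do not depend on $y$. The index $M+m$ is not in the first class. So $D_1(0)=\sum_k\omega_k\pi_k$ for some $\omega\in\{-1,0,1\}^M$ with $\omega_m=1$, and $D_1(0)\ne0$.

Differentiate (24) up to $\ell-1$ times in $y$ and apply Cramer's rule. Since $D_1$ is an invertible power series, the Wronskian
$$W=\det\big(\partial_y^{\,j-1}e^{tv_i(y)}\big)_{i,j=1}^{\ell}$$
is divisible by $t^{r+1}$. On the other hand, $e^{-tv}\partial_y^{\,j}e^{tv}$ equals $(tv')^j$ plus terms of lower degree in $t$. So $We^{-t\sum_iv_i}$ is a polynomial in $t$ of degree at most $\ell(\ell-1)/2\le r$, and it must vanish. But its coefficient of $t^{\ell(\ell-1)/2}$ is $\prod_{i<j}(v_j'-v_i')$, a product of analytic functions none of which is identically zero. This is a contradiction.

*Step 2. A uniform bound.* Let $\Omega(z)$ be the supremum, over $P\in\mathcal P$, of the lengths of intervals contained in $\mathcal S(P,z)$. This function is bounded, nondecreasing and semialgebraic. Suppose it does not tend to zero as $z\downarrow0$. By compactness there are $z_i\to0$, $P^{(i)}\to P$ and one nondegenerate interval contained in all $\mathcal S(P^{(i)},z_i)$. By compactness of $[-L,L]^{2M}$, each point of this interval belongs to $\mathcal S(P,0)$, which contradicts Step 1. Hence $\Omega(z)\le Cz^{\gamma_0}$ for all $z>0$.

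*Step 3. The error of the estimator (11).* We may assume that $N$, and hence $n$, is large. By Lemma 1, with probability at least $1-\alpha/2$ the model chosen in Section 3.4 satisfies $\|\tilde\mu_i-\mu_i\|\le Cn^{-4/13}$ for all $i\le r$. Let $\tilde\varepsilon^{(k)}$ be its errors, and put
$$P_k(t)=\pi_k\sum_{i=0}^r\mathbf E(\varepsilon^{(k)})^i\frac{t^i}{i!},\qquad P_{M+k}(t)=-\pi_k\sum_{i=0}^r\mathbf E(\tilde\varepsilon^{(k)})^i\frac{t^i}{i!}.$$
For $u_k=g^{(k)}(x)$ and $u_{M+k}=\tilde g^{(k)}(x)$, the coefficients that define $\Psi(P,u)$ are $(\mu_i(x)-\tilde\mu_i(x))/i!$. So the range of the continuous function $e=g^{(m)}-\tilde g^{(m)}$ is an interval in $\mathcal S(P,Cn^{-4/13})$. By Step 2 its length is at most $Cn^{-\gamma}$, where $\gamma=4\gamma_0/13$. Finally,
$$\hat g^*-g^{(m)}(x_0)=\frac1n\sum_j\big(e(X_j)-e(x_0)\big)+\frac1n\sum_j\big(a_j^mY_j-g^{(m)}(X_j)\big).$$
The first term is at most $Cn^{-\gamma}$ in absolute value. The second has mean zero, because all $X_j$ have density $f$, and variance at most $C/N$ by (4). Chebyshev's inequality completes the proof. □

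## 7 Conclusion

Under the assumptions of Theorem 1, the rate of the mLLE cannot be improved when the regressor densities may differ, and no linear smoother improves it when they coincide. In the latter case nonlinear estimators can do better, up to the parametric rate in $N$. For two components Theorem 2 determines when and by how much.

For three or more components the exact rate outside the ranges covered by Theorem 3 remains open. The estimators of Sections 3.3 and 3.4 search over large nets and use the values of $s$ and $L$, so they establish attainability only. Computable and adaptive versions are still to be found.
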